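# A Short Proof of Concentration for Walks with Lipschitz Drift, with a Counterexample and a Partial Repair for Branching Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang state sub-Gaussian tail bounds for dependent sums of at most linear growth whose increments have bounded conditional exponential moments and smooth conditional first and second moments. They give one theorem for random walks and one for branching random walks (BRW).

We prove the random walk theorem in full by a one-step recursion for a hyperbolic cosine moment. The only smoothness required is that the drift be Lipschitz near the mean path.

The BRW theorem is false as stated, and we give a counterexample. Keeping the moment and growth conditions, we prove its conclusion in three cases: **(a)** negative association holds and the population-weighted drift is Lipschitz near its mean path; **(b)** the step laws and log-branching factors are smooth and the scaled time horizon is short; **(c)** the steps are bounded and i.i.d. and the branching factors are smooth and log-concave, for any fixed horizon.

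## 1. Introduction

When a random formula on $N$ variables is built clause by clause, a statistic such as its number of frozen variables is a sum $S_n=X_1+\dots+X_n$ with $n=O(N)$. The increments are dependent and unbounded, and their mean varies with $S_n/N$. One would still like the bound

$$
\Pr(|S_n-\mathbb E S_n|\ge\lambda)\le 2e^{-c\lambda^2/n},\qquad \lambda>0, \tag{1.1}
$$

with $c>0$ independent of $N$.

Liu and Zhang [LZ] assert (1.1) in two settings. Their general concentration inequality [LZ, Theorem 5.4] assumes bounded conditional exponential moments, $|S_n|\le Cn$, and smooth dependence of the first two conditional moments on the position. Their BRW inequality [LZ, Theorem 6.2] weights each path by a product of smooth branching factors and adds a negative association hypothesis.

We give a short proof of the first assertion. The second cannot be proved at full strength, because branching can split the population between two distant paths. We do not address the applications to satisfiability in [LZ].

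## 2. Contributions of this paper

1. *The general inequality.* Theorem 4.2 contains [LZ, Theorem 5.4] and drops its smoothness hypothesis on the second moment. The proof needs only the exponential series and the inequalities of Jensen and Markov.

2. *A counterexample for BRW.* Proposition 5.2 satisfies the hypotheses of [LZ, Theorem 6.2] and violates (1.1).

3. *Valid BRW inequalities.* Corollary 5.1 assumes a Lipschitz condition on the weighted drift. Theorem 5.3 assumes conditions only on the step laws and branching factors, and covers the short-horizon and log-concave cases of the abstract.

### Organization of the rest of the paper

- Section 3 reviews earlier work and fixes notation.
- Section 4: Lemma 4.1 $\Rightarrow$ Theorem 4.2.
- Section 5: Theorem 4.2 $\Rightarrow$ Corollary 5.1 and Theorem 5.3, the latter proved in Appendix A. The counterexample is independent of these.

## 3. Concentration inequalities

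### 3.1. Earlier work

Hoeffding [H] and Azuma [Az] proved (1.1) for bounded independent increments and bounded martingale differences. Liu and Watbled [LW] treated martingale differences with conditional exponential moments, and Lemma 4.1 is a variant of their estimate.

Position-dependent drift is the subject of Wormald's differential equation method [Wo]. Warnke's short proof [Wa] stops the process at the boundary of the domain, takes a Doob decomposition, and applies a maximal inequality and Gronwall's lemma. It controls the whole path around the solution of a differential equation, given the drift conditional on the whole history. The argument in [LZ] uses the Doob martingale of $S_n$. It estimates the effect of each step on every later one through Taylor expansions and a variance recursion.

The closest relatives of our proof are due to Altschuler and Talwar [AT] and to Liu, Jafarpour and Chen [LJC]. They iterate a rotation-averaged moment generating function, which in dimension one is $\mathbb E\cosh(tD)$. That device is theirs. In [LJC] it bounds the distance to the noiseless trajectory, for globally Lipschitz dynamics with sub-Gaussian noise.

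We add two observations. A convexity step lets the recursion run around the exact mean, so no recentring is needed. Also, a bounded drift that is Lipschitz near the mean satisfies a global Lipschitz bound *at* the mean, so no stopping is needed. The resulting proof uses no martingale, maximal inequality or auxiliary trajectory.

### 3.2. Notation

Fix positive integers $N,M$ and a constant $T$ with $M\le TN$. Let $u_0$ be deterministic, and put

$$
S_k=X_1+\dots+X_k,\qquad u_k=u_0+S_k/N,\qquad \bar u_k=\mathbb E u_k .
$$

The *drift* is a function $\mu_k$ with $\mu_k(u_k)=\mathbb E(X_{k+1}\mid u_k)$. No Markov property is assumed until Section 5.

In [LZ] the mean path stays away from the boundary of the domain on which $\mu_k$ has bounded derivatives. We write $r$ for this margin and $\ell_0$ for the bound on the first derivative. If the process lives in an interval, we extend $\mu_k$ by constants beyond its ends.

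## 4. The general concentration inequality

**Lemma 4.1.** *If $\mathbb Ee^{\alpha|X|}\le K$ with $\alpha>0$, then*

$$
\mathbb Ee^{t(X-\mathbb EX)}\le e^{(K-1)t^2/\alpha^2}\qquad\text{for }|t|\le\alpha .
$$

*Proof.* Comparing power series gives $e^{tx}\le 1+tx+(t/\alpha)^2(e^{\alpha|x|}-1)$. Take expectations and use $1+y\le e^y$. $\square$

**Theorem 4.2 (General concentration inequality).** *Let $\alpha>0$ and $0<r\le\infty$. Suppose that for $0\le k<M$:*

*(a) $\mathbb E(e^{\alpha|X_{k+1}|}\mid u_k)\le K$ almost surely;*

*(b) $\mu_k$ is $\ell_0$-Lipschitz on $\{u:|u-\bar u_k|\le r\}$.*

*Put*

$$
\ell=\max\Big\{\ell_0,\frac{2\ln K}{\alpha r}\Big\},\qquad A=e^{2\ell T},\qquad \delta=\frac\alpha A .
$$

*Then for $1\le n\le M$ and $\lambda>0$,*

$$
\Pr(|S_n-\mathbb ES_n|\ge\lambda)\le2\exp\Big(-\min\Big\{\frac{\delta^2\lambda^2}{4Kn},\frac{\delta\lambda}2\Big\}\Big). \tag{4.1}
$$

*If also $|S_n|\le Cn$, then (1.1) holds with $c=\min\{\delta^2/(4K),\ \delta/(4C)\}$.*

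*Proof.* Write

$$
D_k=S_k-\mathbb ES_k,\qquad \varphi_k(t)=\mathbb E\cosh(tD_k),\qquad \varepsilon=\ell/N,\qquad \rho=1+2\varepsilon .
$$

*The drift.* By (a) and Jensen's inequality, $|\mu_k(u_k)|\le b:=\alpha^{-1}\ln K$. We may therefore truncate $\mu_k$ at $\pm b$, which preserves (b). Then $g_k=\mu_k(u_k)-\mu_k(\bar u_k)$ satisfies

$$
|g_k|\le\ell|u_k-\bar u_k|=\varepsilon|D_k| .
$$

This follows from (b) when $|u_k-\bar u_k|\le r$, and from $|g_k|\le2b\le\ell r$ otherwise. Hence $Y_k:=\mathbb E(D_{k+1}\mid u_k)=D_k+g_k-\mathbb Eg_k$ obeys

$$
|Y_k|\le(1+\varepsilon)|D_k|+\varepsilon\,\mathbb E|D_k| .
$$

Since $\cosh$ is even, convex and increasing on $[0,\infty)$,

$$
\mathbb E\cosh(tY_k)\le\frac{1+\varepsilon}\rho\,\varphi_k(\rho t)+\frac\varepsilon\rho\cosh\big(\rho t\,\mathbb E|D_k|\big)\le\varphi_k(\rho t). \tag{4.2}
$$

*The noise.* We have $D_{k+1}=Y_k+X_{k+1}-\mu_k(u_k)$. Apply Lemma 4.1 conditionally on $u_k$, at $t$ and at $-t$, and then use (4.2):

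$$
\varphi_{k+1}(t)\le e^{Kt^2/\alpha^2}\,\mathbb E\cosh(tY_k)\le e^{Kt^2/\alpha^2}\varphi_k(\rho t),\qquad 0\le t\le\alpha. \tag{4.3}
$$

*Iteration.* Let $0\le t\le\delta$. Then $\rho^jt\le At\le\alpha$ for $j\le M$. Since $\varphi_0\equiv1$, applying (4.3) $n$ times gives $\varphi_n(t)\le e^{nKt^2/\delta^2}$. By Markov's inequality,

$$
\Pr(|D_n|\ge\lambda)\le\frac{\varphi_n(t)}{\cosh(t\lambda)}\le2e^{nKt^2/\delta^2-t\lambda}.
$$

For $t=\min\{\delta,\ \delta^2\lambda/(2Kn)\}$ the exponent is at most $-t\lambda/2$, which is (4.1).

If $|S_n|\le Cn$, only $\lambda\le2Cn$ matters, and then $\delta\lambda/2\ge\delta\lambda^2/(4Cn)$. $\square$

**Remarks.**

- The moment hypothesis of [LZ] is $\mathbb E(e^{\delta A|X_{k+1}|}\mid X_1,\dots,X_k)\le K$, which implies (a). There $A=1+LM/N$ for a constant $L$ produced in the proof, and $c=\min\{\delta^2/(4K^2),\delta/(4C)\}$. With $T=M/N$, our $A$ has this form with $L\le2\ell e^{2\ell T}$. Our $c$ has $K$ in place of $K^2$.

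- For $r=\infty$, the constant $c$ of [LZ] holds already with $A=e^{\ell T}$. Repeat the proof with $D_k=S_k-S_k'$, where $S'$ is an independent copy, and condition on $(u_k,u_k')$. Now $|Y_k|\le(1+\varepsilon)|D_k|$, and the two increments replace $K$ in (4.3) by $2(K-1)\le K^2$. Jensen's inequality gives $\mathbb E\cosh t(S_n-\mathbb ES_n)\le\mathbb E\cosh t(S_n-S_n')$.

## 5. Concentration inequalities for BRW

### 5.1. Model and notation

We use the model of [L, LZ]. A particle at $u$ in generation $k$ has mean offspring number $a_k(u)$, and its children's steps have law $p_k(dx\mid u)$. The functions $a_k$ are positive and bounded. Let $P$ be the law of the Markov chain with these steps. The *population law* is the Feynman–Kac measure

$$
dQ=\frac{w_M}{\mathbb Ew_M}\,dP,\qquad w_j=\prod_{k<j}a_k(u_k).
$$

Let $Z_k(u)=\mathbb E\big(\prod_{k\le j<M}a_j(u_j)\mid u_k=u\big)$ be the expected final progeny. *Negative association* means that for every increasing $f$, with $p=p_k(\cdot\mid u)$,

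$$
\int f(|x|)\,Z_{k+1}(u+x/N)\,p(dx)\le\int f(|x|)\,p(dx)\int Z_{k+1}(u+x/N)\,p(dx). \tag{5.1}
$$

Theorem 6.2 of [LZ] claims (1.1) under $Q$. Its hypotheses are (5.1), the exponential moment and growth bounds, and uniform smoothness of $a_k$ and of the first two moments of $p_k$.

### 5.2. What negative association gives

The claim is correct if smoothness is imposed on the drift under $Q$.

**Corollary 5.1.** *Assume (5.1), $|S_n|\le Cn$, and $\int e^{\alpha|x|}p_k(dx\mid u)\le K$ for all $k,u$. Suppose that $u\mapsto\mathbb E_Q(X_{k+1}\mid u_k=u)$ is $\ell_0$-Lipschitz within distance $r$ of $\mathbb E_Qu_k$, for each $k<M$. Then (1.1) holds under $Q$, with the constant of Theorem 4.2.*

*Proof.* Under $Q$, the step from $u$ has law proportional to $Z_{k+1}(u+x/N)\,p_k(dx\mid u)$. So (5.1) with $f(x)=e^{\alpha x}$ gives hypothesis (a) under $Q$, and Theorem 4.2 applies. $\square$

The hypotheses of [LZ] do not imply this Lipschitz condition. Fix a smooth nonincreasing function $W$ with $W=1$ on $(-\infty,-2]$ and $W=0$ on $[-1,\infty)$.

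**Proposition 5.2 (Counterexample).** *Let $u_0=0$ and $M=4N$, and let the steps be independent fair signs. For every large $N$ there is $\beta_N\in[0,2]$ such that the branching factors $a_k=e^{\beta_NW}$ give*

$$
Q\big(|S_M-\mathbb E_QS_M|\ge N/4\big)\ge1-(4N+1)e^{-N/128}. \tag{5.2}
$$

All hypotheses of [LZ, Theorem 6.2] hold here uniformly in $N$. The steps are bounded, their conditional moments are constant, and every derivative of $a_k$ is bounded. Condition (5.1) holds with equality, and $Z_k$ is nonincreasing as well. Yet (1.1) would bound the left side of (5.2) by $2e^{-cN/64}$.

*Proof.* Take $a_k=e^{\beta W}$ with any $\beta\in[0,2]$, and put $Z=\mathbb Ew_M$. Since $a_k\ge1$, we have $1\le\mathbb Ew_j\le Z$. By Hoeffding's inequality, a sum of at most $4N$ fair signs exceeds $N/4$ with probability at most $\eta:=e^{-N/128}$.

Let $F$ be the event that the walk visits $-N$. Off $F$ we have $w_M=1$. On $F\cap\{S_M>-3N/4\}$, the last visit $j<M$ satisfies $w_M=w_j$ and $S_M-S_j>N/4$. For each fixed $j$, the variables $w_j$ and $S_M-S_j$ are independent under $P$. Therefore

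$$
Q(F,\ S_M>-3N/4)\le\frac1Z\sum_{j<M}\mathbb Ew_j\cdot P(S_M-S_j>N/4)\le4N\eta. \tag{5.3}
$$

Also $Q(F^c,\ S_M<-N/4)\le\eta/Z\le\eta$. Thus, for every $\beta\in[0,2]$,

$$
Q\big(|S_M+N/2|<N/4\big)\le(4N+1)\eta .
$$

It remains to choose $\beta$ with $\mathbb E_QS_M=-N/2$. This mean is continuous in $\beta$ and vanishes at $\beta=0$. At $\beta=2$, the path that always steps left has weight at least $e^{4N}$, so

$$
Q(F^c)\le1/Z\le(2/e)^{4N}.
$$

Together with (5.3) and $|S_M|\le4N$, this gives $\mathbb E_QS_M\le-3N/4+o(N)$. The intermediate value theorem supplies $\beta_N$. $\square$

**Remarks.**

- The failure does not depend on $|X_k|$ being constant. Use steps $X_k+1\in\{0,2\}$ and factors $a_k(u)=e^{\beta_NW(u-k/N)}$. The centred sum is unchanged. The progeny is now nonincreasing in $x=|x|$, so (5.1) holds by Chebyshev's association inequality.

- It is observed in [LZ] that coin tossing disperses when the branching factor grows with $|u|$. Proposition 5.2 shows that a nonincreasing factor can also destroy concentration.

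- The induction in [LZ, Appendix B] passes smoothness from one generation to the next without bounding the derivatives uniformly in $N$. By Corollary 5.1, the weighted drift in our example admits no such bound.

### 5.3. An inequality from hypotheses on the model alone

Let $J$ be an interval containing $u_0,\dots,u_{M-1}$ almost surely, and define

$$
H_k(\theta,u)=\ln a_k(u)+\ln\int e^{\theta x}p_k(dx\mid u).
$$

Condition (ii) below quantifies the convention, stated in a footnote of [LZ], that the whole step law depends smoothly on $u$. Negative association is not needed.

**Theorem 5.3 (Concentration in BRW).** *Let $\alpha,\Theta,B>0$ and $\kappa\ge0$. Suppose that $|S_k|\le Ck$ for $k\le M$, and that for $k<M$, $u\in J$ and $|\theta|\le\Theta$:*

*(i) $\int e^{(\alpha+\Theta)|x|}p_k(dx\mid u)\le K$;*

*(ii) $H_k$ is $C^2$, each of $|\partial_uH_k|$, $|\partial_u\partial_\theta H_k|$, $|\partial_u^2H_k|$ is at most $B$, and $\partial_u^2H_k\le\kappa$.*

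*Put $\delta=\alpha e^{-2BT}$, $c_0=\min\{\delta^2/(4K^2),\delta/(4C)\}$ and $G=3e^{BT^2/c_0}$. If*

$$
BT\le\Theta\qquad\text{and}\qquad2\kappa T^2\le c_0, \tag{5.4}
$$

*then (1.1) holds under $Q$ for $1\le n\le M$, with $c=c_0/(16\log_2G)$.*

The proof is in Appendix A.

**Remarks.**

- *Short horizon.* One may always take $\kappa=B$. Then (5.4) holds for all $T$ below a positive constant depending only on $\alpha,\Theta,B,K,C$. Proposition 5.2 shows that some restriction is necessary.

- *Log-concave branching.* Suppose the steps are bounded and i.i.d., and each $\ln a_k$ is concave and $C^2$ on $J$, with its first two derivatives bounded by $B$. Taking $\kappa=0$ and $\Theta=BT$ gives (1.1) for every fixed $T$. The factor $1-u^s$, used in [LZ] for clauses of length $s$, qualifies on compact subintervals of $[0,1)$.

## Appendix A. Proof of Theorem 5.3

We use Cramér's exponential tilting to cancel the linear part of the log-weight. The tilts solve a discrete adjoint equation, as in the sufficiency arguments of optimal control [M].

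*Choice of tilt.* For $\theta=(\theta_0,\dots,\theta_{M-1})\in[-\Theta,\Theta]^M$, let $\widetilde P$ be the chain whose step laws are proportional to $e^{\theta_kx}p_k(dx\mid u)$. Put

$$
y_k=\widetilde{\mathbb E}u_k\in J,\qquad h_k=\partial_uH_k(\theta_k,y_k).
$$

These depend continuously on $\theta$, by bounded convergence. Since $BT\le\Theta$, the map $\theta\mapsto\big(N^{-1}\sum_{j<k<M}h_k\big)_j$ sends the cube into itself. By Brouwer's theorem it has a fixed point, which we use from now on. Exchanging sums gives

$$
\sum_{j<M}\theta_jX_{j+1}=\sum_{k<M}h_k(u_k-u_0).
$$

Up to an additive constant, $\ln(dQ/d\widetilde P)=\sum_{k<M}\big[H_k(\theta_k,u_k)-\theta_kX_{k+1}\big]$. Consequently

$$
\frac{dQ}{d\widetilde P}=\frac{e^R}{\widetilde{\mathbb E}e^R},\qquad R=\sum_{k<M}\big[H_k(\theta_k,u_k)-H_k(\theta_k,y_k)-h_k(u_k-y_k)\big].
$$

With $D_k=S_k-\widetilde{\mathbb E}S_k$, Taylor's theorem yields

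$$
-\frac B{2N^2}\sum_{k<M}D_k^2\le R\le\frac\kappa{2N^2}\sum_{k<M}D_k^2. \tag{A.1}
$$

*Concentration of the tilted chain.* By (i) and Jensen's inequality, $\int e^{\theta_kx}p_k(dx\mid u)\ge1/K$. So the tilted steps satisfy hypothesis (a) of Theorem 4.2 with $K^2$ in place of $K$. Their drift $\partial_\theta H_k(\theta_k,\cdot)$ is $B$-Lipschitz. Theorem 4.2 with $r=\infty$ gives $\widetilde P(|D_k|\ge\lambda)\le2e^{-c_0\lambda^2/k}$. Integrating this tail,

$$
\widetilde{\mathbb E}D_k^2\le\frac{2k}{c_0},\qquad\widetilde{\mathbb E}e^{c_0D_k^2/(2k)}\le3,\qquad1\le k\le M. \tag{A.2}
$$

*Return to $Q$.* By (A.1) and (5.4), $2R$ is at most the average over $k<M$ of $c_0D_k^2/(2M)$. Jensen's inequality, (A.1) and (A.2) then give

$$
\widetilde{\mathbb E}e^{2R}\le3,\qquad\widetilde{\mathbb E}e^R\ge e^{\widetilde{\mathbb E}R}\ge e^{-BT^2/c_0}.
$$

By Cauchy–Schwarz and (A.2), $\mathbb E_Qe^{c_0D_n^2/(4n)}\le G$.

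Finally, let $\Delta=S_n-\mathbb E_QS_n=D_n-\mathbb E_QD_n$. Since $\Delta^2\le2D_n^2+2(\mathbb E_QD_n)^2$, Jensen's inequality gives $\mathbb E_Qe^{c_0\Delta^2/(8n)}\le G^2$. Applying it again with the concave power $1/(2\log_2G)$ gives $\mathbb E_Qe^{c\Delta^2/n}\le2$. Markov's inequality now yields (1.1). $\square$
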